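# Proximal point algorithm with nonquadratic kernel: every trajectory can be dense

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a maximal monotone operator $T$ on a real Hilbert space $H$. If $T$ has no zero, the classical proximal point sequences tend to infinity in norm. For a nonquadratic kernel, M. Brohe and P. Tossings assert only that they are unbounded.

We show that the stronger conclusion fails completely. There are a continuous affine monotone operator on $\ell^2$ and a $C^\infty$ kernel for which the exact algorithm with constant step generates a dense sequence from *every* starting point. The kernel has a sequentially weakly continuous gradient, and its Hessian is uniformly as close to the identity as we wish.

We also prove what survives for the exact constant-step algorithm, for any strongly convex kernel with Lipschitz gradient on $H$ and any $T$ without zero. The visits to a ball always have density zero. The iterates tend to infinity if $H$ has finite dimension, if $T$ is a subdifferential, or if $0$ is outside the closure of the range of $T$.

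*Mathematics Subject Classification:* 47H05, 47J25, 37B05.

*Key words:* proximal point algorithm, Bregman functions, generalized resolvent operator, unsolvable problems, dense orbits.

## 1. Introduction and preliminaries

Throughout, $T$ is a maximal monotone operator on a real Hilbert space $H$, with range $R(T)$. We are concerned with the problem

$$\text{(P)}\qquad \text{find } \bar x\in H \text{ with } 0\in T\bar x .$$

R. T. Rockafellar [12] proved that the sequence

$$x_n=(I+\lambda T)^{-1}x_{n-1},\qquad n\ge1,$$

where $\lambda>0$, is bounded exactly when (P) is solvable, and that it then converges weakly to a solution. The unsolvable case is also well understood. A. Pazy [10] showed that $x_n/n$ converges. R. E. Bruck and S. Reich [4] showed that $x_n-x_{n-1}$ converges strongly and that

$$T^{-1}(0)=\emptyset\quad\Longrightarrow\quad \|x_n\|\to+\infty. \tag{1}$$

One bounded subsequence therefore suffices to certify that (P) has a solution.

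J. Eckstein [7] studied the rule obtained by replacing $\frac12\|\cdot\|^2$ with another convex kernel $h$:

$$\text{(PRh)}\qquad x_n=J^{h,T}_\lambda x_{n-1},\qquad J^{h,T}_\lambda=(\nabla h+\lambda T)^{-1}\nabla h .$$

M. Brohe and P. Tossings [3] allowed errors and perturbations of $T$ in this rule, for a strongly convex $h$ with Lipschitz and weakly continuous gradient. They proved weak convergence for solvable problems, and noted that solvability remains equivalent to boundedness of the whole sequence [3, Remarks 17 and 20]. For later convergence results and rates in the solvable case, see [1], [5] and [11].

Our purpose is to find out whether these two remarks can be strengthened to (1). They cannot, even without errors or perturbations, for an affine operator and an almost quadratic kernel. In our example (Theorem 8), every point of $H$ is a strong cluster point of every sequence generated by (PRh). Equivalently, the generalized resolvent maps no closed set into itself other than $\emptyset$ and $H$.

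Section 2 gives a dual form of the rule and a way of building kernels. Section 3 establishes the parts of (1) that remain true. Section 4 contains the example. Three technical proofs are deferred to the appendix.

The closest earlier example that we know is due to M. Edelstein [8]. It is an affine isometry of $\ell^2$ without fixed point, with an unbounded orbit that returns arbitrarily near its starting point. By (1), no classical resolvent behaves in this way. We borrow from it the use of ever slower plane rotations, which serve here as clocks. The new difficulty is that a resolvent damps each rotation, so the kernel has to restore what has been lost, whatever the starting point. Two other ideas are borrowed. Building a bad instance from prescribed first-order data is common in worst-case analysis [13], and the narrowing wave of Proposition 6 imitates the norm-preserving self-similar concentration familiar in dispersive equations.

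## 2. Resolvent operator with nonquadratic kernel

**Convention.** A *kernel* is a differentiable function $h:H\to\mathbb R$, strongly convex with constant $\alpha>0$, whose gradient is Lipschitz with constant $M$. Since $T$ may be replaced by $\lambda T$, we take $\lambda=1$. Bounds on Hessians are uniform bounds in operator norm. We fix a nondecreasing $C^\infty$ function $\chi$ equal to $0$ on $]-\infty,0]$ and to $1$ on $[1,+\infty[$.

### 2.1. Dual form of the rule

The operator $J_1^{h,T}$ is single-valued and everywhere defined, and $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$ satisfies

$$\frac\alpha2\|x-y\|^2\le D_h(x,y)\le\frac M2\|x-y\|^2 \tag{2}$$

(see [3, Propositions 1, 6 and 7]). For a sequence generated by (PRh), put

$$u_n=\nabla h(x_n),\qquad g_n=u_{n-1}-u_n\in Tx_n .$$

Then $\alpha\|x_n-x_{n-1}\|\le\|g_n\|\le M\|x_n-x_{n-1}\|$. Expanding $D_h$ gives, for all $p\in H$,

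$$D_h(p,x_n)+D_h(x_n,x_{n-1})=D_h(p,x_{n-1})+\langle g_n,p-x_n\rangle . \tag{3}$$

**Definition 1.** A *system* $(X,A,b,\Phi)$ consists of a Hilbert space $X$, a bounded linear monotone operator $A$ on $X$, a vector $b\in X$ and a $C^\infty$ function $\Phi$ on $X$ with $\|\nabla^2\Phi\|\le\frac12$. Its *trajectories* are the solutions of

$$u_{n-1}=u_n+A\big(u_n+\nabla\Phi(u_n)\big)-b. \tag{4}$$

The system is *regular* if $X$ has finite dimension, $A$ is invertible and $\nabla\Phi$ is bounded.

**Lemma 2.** *Consider a system with $\|\nabla^2\Phi\|\le\varepsilon\le\frac12$. Put $Tx=Ax-b$, and let $h$ be the Fenchel conjugate of $\frac12\|\cdot\|^2+\Phi$.*

(i) *$h$ is a $C^\infty$ kernel with $\alpha=(1+\varepsilon)^{-1}$ and $M=(1-\varepsilon)^{-1}$. The trajectories are the images under $\nabla h$ of the sequences generated by* (PRh). *The step map $F:u_{n-1}\mapsto u_n$ is a bijection of $X$, Lipschitz with constant $(1+\varepsilon)/(1-\varepsilon)\le3$.*

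(ii) *If the system is regular, $F$ has a fixed point $u^*$, and there are $C>0$ and $q<1$ such that $\|F^nu-u^*\|\le Cq^n\|u-u^*\|$ for all $u\in X$ and $n\ge0$.*

(iii) *If the system is regular and $\varrho>1$ exceeds the spectral radius of $I+A$, then $\|F^{-n}y\|=O(\varrho^n)$ for each $y\in X$.*

*Proof.* (i) The map $I+\nabla\Phi$ is a $C^\infty$ diffeomorphism with inverse $\nabla h$. This gives the first two assertions, and (4) is a formula for $F^{-1}$. Let $x$ and $\hat x$ be the images of $Fu$ and $F\hat u$ under $I+\nabla\Phi$. Monotonicity of $A$ gives

$$(1-\varepsilon)\|Fu-F\hat u\|^2\le\langle Fu-F\hat u,x-\hat x\rangle\le\langle u-\hat u,x-\hat x\rangle\le(1+\varepsilon)\|u-\hat u\|\,\|Fu-F\hat u\|.$$

(ii) Let $\bar x=A^{-1}b$ and $u^*=\nabla h(\bar x)$. We have $\|x_n-\bar x\|\le M\|A^{-1}\|\,\|x_n-x_{n-1}\|$. Hence (2) and (3) give $(1+c)D_h(\bar x,x_n)\le D_h(\bar x,x_{n-1})$ with a constant $c>0$.

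(iii) The map $F^{-1}-(I+A)$ is bounded, and $\|(I+A)^n\|=O(\varrho^n)$. $\square$

### 2.2. Functions with prescribed gradient along a curve

**Theorem 3** (J. C. Wells [14]; see also E. Le Gruyer [9]). *Let $E$ be a subset of a Hilbert space $X$, and let $f:E\to\mathbb R$, $p:E\to X$ and $L>0$ satisfy, for all $x,y\in E$,*

$$f(y)\le f(x)+\tfrac12\langle p(x)+p(y),y-x\rangle+\tfrac L4\|x-y\|^2-\tfrac1{4L}\|p(x)-p(y)\|^2 .$$

*Then $f$ extends to a differentiable function on $X$ whose gradient is $L$-Lipschitz and equals $p$ on $E$.*

The hypothesis holds with $L=7\mu$ whenever, for all $x,y\in E$,

$$\|p(x)-p(y)\|\le\mu\|x-y\|,\qquad |f(y)-f(x)-\langle p(x),y-x\rangle|\le\mu\|x-y\|^2. \tag{5}$$

The following consequence is proved in the appendix.

**Lemma 4.** *Let $X$ be a Euclidean space. Let $\gamma,p:[a,b]\to X$ and $f:[a,b]\to\mathbb R$ be $C^\infty$, with $\dot\gamma\ne0$ and $\dot f=\langle p,\dot\gamma\rangle$. Write $L(s,t)$ for the length of $\gamma$ between $s$ and $t$. Assume that, for some $c\in\,]0,1]$, $\delta>0$ and compact interval $I_0\subset\,]a,b[$,*

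(i) *$\|\gamma(t)-\gamma(s)\|\ge c\min\{1,L(s,t)\}$ for all $s,t$;*

(ii) *$|f|\le\delta$, $\|p\|\le\delta$ and $\|\dot p\|\le\delta\|\dot\gamma\|$;*

(iii) *$f$ and $p$ vanish outside $I_0$, and $\gamma(a)$, $\gamma(b)$ are at distance at least $c$ from $\gamma(I_0)$.*

*Then there is $\varphi\in C^\infty(X)$, supported in $\{x:\operatorname{dist}(x,\gamma(I_0))<c\}$, such that $\nabla\varphi\circ\gamma=p$ and $\|\nabla^2\varphi\|\le C\delta/c^2$. Here $C$ is a numerical constant, independent of the dimension.*

## 3. Proximal point algorithm for an unsolvable problem

**Theorem 5.** *Assume that* (P) *has no solution. Let $h$ be a kernel and let $(x_n)$ be generated by* (PRh). *Then, for each $r>0$,*

$$\operatorname{card}\{n\le N:\|x_n\|\le r\}=o(N). \tag{6}$$

*Moreover, $\|x_n\|\to+\infty$ in each of the following cases:*

(a) *$0\notin\overline{R(T)}$;*

(b) *$T=\partial f$, with $f$ proper, convex and lower semicontinuous;*

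(c) *$H$ has finite dimension.*

*Proof.* **1.** *Case* (a). The set $\overline{R(T)}$ is convex [2, Theorem 2.2], so it contains the mean $(u_0-u_N)/N$ of $g_1,\dots,g_N$. Hence $\|u_N\|$ and $\|x_N\|$ tend to infinity.

**2.** *Proof of* (6). By part 1, we may assume $0\in\overline{R(T)}$. Let $q\in Tp$ and $\rho_N=\max_{n\le N}\|x_n-p\|$. Summing (3) and using monotonicity gives

$$\frac\alpha2\rho_N^2\le D_h(p,x_0)+N\|q\|\rho_N .$$

Since $\|q\|$ can be arbitrarily small,

$$\max_{n\le N}\|x_n\|=o(N). \tag{7}$$

Let $\bar x_N$ be the mean of $x_1,\dots,x_N$. Summing $\langle g_i-g_j,x_i-x_j\rangle\ge0$ over $1\le i,j\le N$ gives $\sum_{n=1}^N\langle g_n,x_n\rangle\ge\langle u_0-u_N,\bar x_N\rangle$. Hence (3), with $p=x_0$, yields

$$\sum_{n=1}^N D_h(x_n,x_{n-1})\le\langle u_0-u_N,x_0-\bar x_N\rangle .$$

By (7), the right-hand side is $o(N)$ along the indices $N$ with $\|x_N\|\le r$.

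The graph of $T$ is sequentially weak-strong closed and $T$ has no zero. So there is $c_r>0$ such that $\|g\|\ge c_r$ whenever $g\in Tx$ and $\|x\|\le r$. Each visit to the ball therefore contributes at least $\alpha c_r^2/(2M^2)$ to the left-hand side. This proves (6) along the times of visit, hence for all $N$.

**3.** *Case* (b). We use the estimate of G. Chen and M. Teboulle [6]. By (3),

$$f(x_n)-f(p)\le D_h(p,x_{n-1})-D_h(p,x_n).$$

Thus $f(x_n)$ is nonincreasing and $N(f(x_N)-f(p))\le D_h(p,x_0)$ for all $p$. The weak limit of a subsequence would minimize $f$, so no subsequence is bounded.

**4.** *Case* (c). Fix $q_0\in Tp_0$. By (6), $(x_n)$ is unbounded. So there is a subsequence along which

$$D_h(p_0,x_n)\ge D_h(p_0,x_{n-1}),\qquad \|x_n\|\to+\infty,\qquad x_n/\|x_n\|\to e .$$

Along it, (3) gives

$$0\le D_h(x_n,x_{n-1})\le\langle g_n,p_0-x_n\rangle\le\langle q_0,p_0-x_n\rangle ,$$

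so $\|g_n\|=O(\|x_n\|^{1/2})$. For every $q\in Tp$ it follows that

$$\langle q,x_n-p\rangle\le\langle g_n,x_n-p\rangle\le\langle g_n,p_0-p\rangle=o(\|x_n\|).$$

Thus $\langle q,e\rangle\le0$ on $R(T)$, and the whole sequence $\langle u_n,e\rangle$ is nondecreasing. Along the subsequence, $\|u_n\|=O(\|x_n\|)$, and strong convexity gives $\langle u_n,e\rangle\ge(\alpha-o(1))\|x_n\|$. Hence $\langle u_n,e\rangle\to+\infty$, and so $\|x_n\|\to+\infty$. $\square$

## 4. Proximal point algorithm with dense trajectories

We enlarge a regular system repeatedly. Each enlargement forces the trajectories issued from a large set of starting points to pass near one more target. Two propositions are needed. We explain them here and prove them in full in the appendix.

For $K\in[\frac12,1]$, let $B$ be the operator on $\mathbb R^d$ given by

$$(Bw)_j=K(w_j-w_{j-1}),\qquad 1\le j\le d,\quad w_0=0 .$$

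It is monotone, $\|B\|\le2$, and its only eigenvalue is $K$.

**Proposition 6.** *Let $K\in[\frac12,1]$, $1<\varrho<1+K$ and $\varepsilon>0$. There are $C_*,r_*>0$ with the following property. For every $\beta>0$, there exist an integer $d$, a $C^\infty$ curve $\psi:\mathbb R\to\mathbb R^d$, and compactly supported $C^\infty$ functions $\varphi$ on $\mathbb R^d\times\mathbb R$ and $\kappa$ on $\mathbb R^d$, such that*

(i) *$\|\nabla^2\varphi\|\le\varepsilon$, the quantities $|\kappa|$, $\|\nabla\kappa\|$, $\|\nabla^2\kappa\|$ are at most $C_*$, and $\varphi$, $\kappa$ vanish within distance $r_*$ of the origin;*

(ii) *$\psi(t-1)=\psi(t)+B\big(\psi(t)+\nabla_w\varphi(\psi(t),\beta t)\big)$ for all $t\in\mathbb R$;*

(iii) *$\psi(t)=0$ for $t$ near $-\infty$, and $\|\psi(t)\|\le C_*\varrho^{-t}$ for $t\ge0$;*

(iv) *for $n\in\mathbb Z$ and $\theta\in[0,\frac12]$, the function $\kappa$ is constant near $\psi(n+\theta)$, with value $1$ if $n=0$ and $0$ otherwise.*

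The essential point is that $C_*$ and $r_*$ do not depend on $\beta$. The slow clock $\beta t$ creates a very wide wave, which travels along the coordinates of $\mathbb R^d$. The function $\varphi$ narrows the wave to a fixed width while almost preserving its norm. The wave then leaves through the last coordinate. An arbitrarily slow clock thus produces an event that $\kappa$ detects at a single iteration.

**Proposition 7.** *Let $(X,A,b,\Phi)$ be a regular system with $\|\nabla^2\Phi\|\le\frac14$. Let $K\in[\frac12,1]$ be such that the spectral radius of $I+A$ is less than $1+K$. Let $y\in X$ and $0<\delta\le\frac14$. Then there are an integer $n^*\ge1$ and a regular system*

$$\big(X\times Y,\ A\oplus\tilde A,\ (b,\tilde b),\ \Phi(v)+\tilde\Phi(v,\tilde v)\big),\qquad Y\ne\{0\},$$

*such that*

(i) *$\|\tilde A\|\le2$, $\|\tilde b\|\le\delta$, and $I+\tilde A$ has spectral radius $1+K$;*

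(ii) *$\|\nabla^2\tilde\Phi\|\le\delta$, and $\tilde\Phi(v,\tilde v)=0$ when $\|\tilde v\|\le1/\delta$;*

(iii) *every trajectory with $\|v_0\|\le1/\delta$ and $\|\tilde v_0\|\le1$ satisfies, for some $n\le n^*$,*

$$\|(v_n,\tilde v_n)-(y,0)\|\le\|\tilde v_0\|+\delta .$$

The space $Y$ carries the wave and a slow plane rotation, which is the clock. While the clock turns, the given system settles at its equilibrium. When the clock comes back near the origin, the wave throws the given system onto the backward orbit of $y$. The wave decays faster than this backward orbit grows, so it has almost disappeared when $y$ is reached. The period of the clock is half an odd integer, so one of its first two returns has a phase in $[0,\frac12]$.

**Theorem 8.** *Let $H=\ell^2$ and $0<\varepsilon\le\frac14$. There exist a monotone operator $Tx=Ax-b$, with $A$ linear and $\|A\|\le2$, and a $C^\infty$ kernel $h$ such that*

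(i) *$(1+\varepsilon)^{-1}I\le\nabla^2h(x)\le(1-\varepsilon)^{-1}I$ for all $x\in H$;*

(ii) *$\nabla h$ is sequentially weakly continuous;*

(iii) *for every $x_0\in H$, the sequence $x_n=J_1^{h,T}x_{n-1}$ is dense in $H$ for the norm topology.*

Property (ii) is the form in which weak continuity is used in [3].

*Proof.* **1.** *Construction.* Choose a sequence $(y_k)_{k\ge1}$ in which every finitely supported rational vector occurs infinitely often, with $y_k$ supported in the first $k$ coordinates. Put $K_k=1-2^{-k-1}$.

Start from the regular system $\mathcal S_0=(\mathbb R,\frac12I,0,0)$ and $n_0^*=1$. Given $\mathcal S_{k-1}$ on a space $X_{k-1}$, apply Proposition 7 with $K=K_k$, $y=y_k$ and

$$\delta=\delta_k=\frac{\varepsilon\,2^{-k}}{\max_{j<k}n_j^*}.$$

This produces $Y_k$, $\tilde A_k$, $\tilde b_k$, $\tilde\Phi_k$, $n_k^*$ and a regular system $\mathcal S_k$ on $X_k=X_{k-1}\times Y_k$. We identify $X_k$ with the span of the first $\dim X_k$ coordinate vectors of $\ell^2$. The induction can continue because $\dim X_k\ge k+1$, $K_k<K_{k+1}$ and $\sum\delta_k\le\varepsilon$.

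Define

$$A=\tfrac12I\oplus\tilde A_1\oplus\tilde A_2\oplus\cdots,\qquad b=(0,\tilde b_1,\tilde b_2,\dots),\qquad \Phi=\sum_{k\ge1}\tilde\Phi_k ,$$

where $\tilde\Phi_k$ acts on the component in $X_k$. Since $1/\delta_k\to+\infty$, only finitely many terms of the last sum are nonzero on a given ball. So $\Phi$ is $C^\infty$ and $\|\nabla^2\Phi\|\le\varepsilon$. Let $h$ be the kernel of Lemma 2. It satisfies (i).

**2.** *Weak continuity.* On each ball, $\Phi$ depends on finitely many coordinates. Hence $I+\nabla\Phi$ is sequentially weakly continuous. If $x^j\rightharpoonup x$, the sequence $\nabla h(x^j)$ is bounded, and each of its weak cluster points $u$ satisfies $u+\nabla\Phi(u)=x$. Thus $\nabla h(x^j)\rightharpoonup\nabla h(x)$.

**3.** *Density.* Let $(u_n)$ be any trajectory of $(H,A,b,\Phi)$. Put $\tau_k=\operatorname{dist}(u_0,X_{k-1})$, so that $\tau_k\to0$. Take $k$ so large that $\|u_0\|\le1/\delta_k$ and $\tau_k\le1$.

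Define an auxiliary sequence starting from $u_0$. Its component in $X_k$ follows $\mathcal S_k$, and its component in $X_k^\perp$ follows

$$u_n^\perp=(I+A)^{-1}(u_{n-1}^\perp+b^\perp),$$

where $b^\perp$ is the component of $b$ in $X_k^\perp$. Since $(I+A)^{-1}$ is nonexpansive, for $n\le n_k^*$ we have

$$\|u_n^\perp\|\le\tau_k+n_k^*\sum_{j>k}\delta_j\le\tau_k+2^{-k}<2 .$$

All the functions $\tilde\Phi_j$ with $j>k$ vanish near these points. The auxiliary sequence therefore satisfies (4), and coincides with $(u_n)$, up to the index $n_k^*$. By Proposition 7 (iii),

$$\min_{n\le n_k^*}\|u_n-y_k\|\le2\tau_k+2^{1-k}.$$

The right-hand side tends to zero. By the choice of $(y_k)$, the sequence $(u_n)$ is dense. So is its image $(x_n)$ under the homeomorphism $I+\nabla\Phi$. $\square$

**Corollary 9.** *Let $h$ and $T$ be the kernel and the operator just constructed, and let $(x_n)$ be generated by* (PRh) *with $\lambda=1$.*

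(i) *Problem* (P) *has no solution, although every point of $H$ is a strong cluster point of $(x_n)$. Hence, in* [3, Remarks 17 and 20], *boundedness cannot be replaced by the existence of a bounded, or even strongly convergent, subsequence.*

(ii) *$x_n/n\to0$, whereas $\liminf\|x_n-x_{n-1}\|=0$ and $\limsup\|x_n-x_{n-1}\|=+\infty$.*

(iii) *Every lower semicontinuous function $V:H\to\,]-\infty,+\infty]$ with $V\circ J_1^{h,T}\le V$ is constant.*

*Proof.* (i) A zero of $T$ would give a constant sequence. Each tail of $(x_n)$ is generated by (PRh), so it is dense.

(ii) The range of $A$ contains every $X_k$, so $R(T)$ is dense. Hence (7) holds, and each tail of $g_n=Tx_n$ is dense.

(iii) A nonempty sublevel set of $V$ is closed and contains a whole sequence generated by (PRh), so it equals $H$. $\square$

**Remark 10.** By Theorem 5 (b), the example cannot be a minimization problem. It is, however, a quadratic saddle point problem. The diagonal blocks of $A$ (a scalar, the matrices $B$, and $2\times2$ skew matrices) are Toeplitz. Let $\Sigma$ reverse the order of the coordinates in each block. Then $\Sigma A$ is self-adjoint and $T=\Sigma\nabla\mathcal L$, where

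$$\mathcal L(x)=\tfrac12\langle\Sigma Ax,x\rangle-\langle\Sigma b,x\rangle .$$

This function is convex along $\ker(\Sigma-I)$ and concave along $\ker(\Sigma+I)$.

**Remark 11.** Density persists for the inexact rule $x_n=J_1^{h,T}x_{n-1}+e_n$ when $\|e_n\|=O(6^{-n})$. Indeed, $F$ and $F^{-1}$ are Lipschitz with constants $5/3$ and $7/2$. So $F^{-n}u_n$ converges to some $u$ at the rate $O((7/12)^n)$, and $\|u_n-F^nu\|=O((35/36)^n)$. We make no claim of density for arbitrary summable errors, for variable steps, or for a kernel prescribed in advance.

## A. Appendix

### Proof of Lemma 4

By (i), $\gamma$ is an embedding. Let $\Gamma$ be its image, and let $Z$ be the set of points at distance at least $c/2$ from $\gamma(I_0)$. Prescribe the data $(f,p)$ on $\Gamma$ and $(0,0)$ on $Z$. They agree on $\Gamma\cap Z$.

For two points of $\Gamma$ with $L=L(s,t)\le1$, integration gives

$$\|p(t)-p(s)\|\le\delta L,\qquad |f(t)-f(s)-\langle p(s),\gamma(t)-\gamma(s)\rangle|\le\delta L^2,$$

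and $L\le\|\gamma(t)-\gamma(s)\|/c$. For any other pair in $\Gamma\cup Z$, either both data vanish or the points are at least $c/2$ apart. Hence (5) holds with $\mu=10\delta/c^2$. Theorem 3 gives an extension $\varphi_0$ whose gradient is $7\mu$-Lipschitz.

It remains to smooth $\varphi_0$. For small $r>0$, consider the open tube

$$\{\gamma(\tau)+\nu:\ a<\tau<b,\ \nu\perp\dot\gamma(\tau),\ \|\nu\|<2r\}.$$

On it, $\tau$ and $\nu$ are $C^\infty$ functions of the point. On $\Gamma$ we have $\nabla\tau=\dot\gamma/\|\dot\gamma\|^2$, and the Hessian of $\|\nu\|^2$ is twice an orthogonal projection. Put

$$\varphi_1=f(\tau)+\langle p(\tau),\nu\rangle,\qquad\text{so that}\qquad \nabla\varphi_1=p(\tau)+\langle\dot p(\tau),\nu\rangle\nabla\tau .$$

On $\Gamma$, the function $\varphi_1$ has the same value and gradient as $\varphi_0$, and $\|\nabla^2\varphi_1\|\le3\|\dot p\|/\|\dot\gamma\|\le3\delta$.

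Take $r<c/10$ so small that, in the tube, $\|\nabla^2\varphi_1\|\le4\delta$ and the Hessian of $\|\nu\|^2$ has norm at most $3$. Taylor's formula along normal segments gives

$$|\varphi_1-\varphi_0|\le C\mu r^2,\qquad\|\nabla\varphi_1-\nabla\varphi_0\|\le C\mu r$$

in the tube. Let $\varphi_2$ be a mollification of $\varphi_0$, of radius less than $c/10$, so fine that these bounds hold with $\varphi_2$ in place of $\varphi_0$ and $2C$ in place of $C$. We have $\|\nabla^2\varphi_2\|\le7\mu$. Define

$$\varphi=\varphi_2+\chi\big(2-\|\nu\|^2/r^2\big)(\varphi_1-\varphi_2)$$

in the tube, and $\varphi=\varphi_2$ elsewhere. By (iii), $\varphi_1$ and $\varphi_2$ vanish near both ends of the tube, so $\varphi$ is $C^\infty$. It has the required support, and its gradient along $\gamma$ is $p$. The gradient and Hessian of the cutoff are bounded by $C/r$ and $C/r^2$, so $\|\nabla^2\varphi\|\le C\mu$. $\square$

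### Proof of Proposition 6

Fix a nonzero $C^\infty$ function $\Omega$ with compact support in $]-1,1[$. In this proof, the positive constants $c$, $C$ and those implied by $O(\cdot)$ depend only on $\Omega$ and $\chi$. We use a small $\sigma\in\,]0,\frac1{20}]$, depending only on $\varepsilon$, and then a large

$$N\ge\max\{\sigma^{-3},(\sigma\beta)^{-1}\}.$$

**1.** *A narrowing wave.* For $t\le10\ell_0$ and $x\in\mathbb R$, put

$$\ell_0=\sigma^{-2},\qquad \ell=\ell(t)=\ell_0-\sigma t\ge\ell_0/2,$$

$$U(t,x)=\chi\Big(\frac tN+3\Big)\,\ell^{1/2}\,\Omega\Big(\frac{x-Kt}{\ell}\Big),$$

$$W(t,x)=K\big(U(t,x)-U(t,x-1)\big),\qquad P(t,x)=U(t-1,x)-U(t,x)-W(t,x).$$

On $[-3N,-2N]$, where the cutoff varies, we have $1/N\le4\sigma/\ell$. The operator $\partial_t+K\partial_x$ sends $\ell$ to $-\sigma$, and multiplies $(x-Kt)/\ell$ by $\sigma/\ell$. Therefore, for any partial derivative $\partial^k$ of order $k\le4$,

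$$|\partial^kU|\le C\ell^{1/2-k},\qquad |\partial^k(\partial_t+K\partial_x)U|\le C\sigma\ell^{-1/2-k}. \tag{8}$$

By Taylor's formula, $P$ equals $-(\partial_t+K\partial_x)U$ plus integrals of second derivatives of $U$ over unit intervals. Since $1/\ell\le\sigma$, we get $|\partial^kP|\le C\sigma\ell^{-1/2-k}$ for $k\le2$.

Index the coordinates of $\mathbb R^d$ by the integers $j$ with $j_0\le j\le12\ell_0$, where $j_0$ lies to the left of all the supports. Restricting $x$ to these integers gives vectors $U(t)$, $W(t)$, $P(t)$. Each has $O(\ell)$ nonzero entries, and its last entry is zero. The support of $W(t)$ lies in $[Kt-\ell,Kt+\ell+1]$. We have $W=BU$, hence

$$W(t-1)=W(t)+B\big(W(t)+P(t)\big). \tag{9}$$

The pointwise bounds give

$$\|\dot W\|+\|\ddot U\|\le\frac C\ell,\quad \|\ddot W\|\le\frac C{\ell^2},\quad \|P\|\le C\sigma,\quad \|\dot P\|+\|BP\|\le\frac{C\sigma}\ell,\quad \|B\dot P\|\le\frac{C\sigma}{\ell^2}. \tag{10}$$

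For $t\ge-2N$, we have $W=K\ell^{-1/2}\Omega'((x-Kt)/\ell)+O(\ell^{-3/2})$. A Riemann sum then gives

$$\|W(t)\|^2=K^2\|\Omega'\|_{L^2}^2+O(1/\ell). \tag{11}$$

We claim that, for small $\sigma$,

$$\|W(t)-W(s)\|\ge c\min\Big\{1,\frac{t-s}{\ell(t)}\Big\},\qquad -2N\le s<t\le10\ell_0. \tag{12}$$

Put $\ell=\ell(t)$ and $a=(t-s)/\ell$. If $a\ge8$, the two supports are disjoint and (11) applies. If $a\le8$, the width is $\ell(1+O(\sigma))$ throughout $[s,t]$. By (8), for $\tau\in[s,t]$,

$$\partial_tW(\tau,x)=-K^2\ell^{-3/2}\,\Omega''\Big(\frac{x-K\tau}\ell\Big)+O(\sigma\ell^{-3/2}).$$

Integrating, with $r=(x-Kt)/\ell$,

$$W(t,x)-W(s,x)=K\ell^{-1/2}\big(\Omega'(r)-\Omega'(r+Ka)\big)+O(\sigma a\ell^{-1/2}),$$

and the error has $O(\ell)$ nonzero entries. For $0<a\le8$ and $\frac12\le K\le1$, the functions $(\Omega'(\cdot+Ka)-\Omega')/a$ are uniformly Lipschitz and have uniformly bounded supports. Their $L^2$ norms are bounded below by compactness, since they are nonzero and tend to $K\Omega''$ as $a\to0$. Another Riemann sum proves (12).

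**2.** *Release of the wave.* Put $p(t)=(1-\chi(t/\ell_0))P(t)$ for $t\le\ell_0$, and $p(t)=0$ afterwards. The matrix $G=(I+B)^{-1}$ is lower triangular and nonexpansive. Define $\psi=W$ on $]-\infty,0]$ and, for $t>0$,

$$\psi(t)=G\big(\psi(t-1)-Bp(t)\big). \tag{13}$$

By (9), relation (13) holds for every real $t$. It follows by induction that $\psi$ is $C^\infty$.

For $t\le10\ell_0$, the difference $e=\psi-W$ satisfies

$$e(t)=G\big(e(t-1)+\chi(t/\ell_0)BP(t)\big).$$

Iterating this relation and its derivative at most $10\ell_0+1$ times, and using (10), we get

$$\|e\|\le C\sigma,\qquad \|\dot e\|\le C\sigma/\ell_0 .$$

For small $\sigma$, (12) therefore holds with $\psi$ in place of $W$. Moreover, for $t\le10\ell_0$,

$$\|\dot\psi\|\le C/\ell,\qquad\|p\|\le C\sigma,\qquad\|\dot p\|\le C\sigma/\ell. \tag{14}$$

For $t\ge-1$, the vector $\psi(t)$ is supported in $[-2\ell_0,12\ell_0]$, and it depends neither on $N$ nor on $\beta$. On the vectors with this support, $G$ acts as a fixed matrix with the single eigenvalue $(1+K)^{-1}$. Also, $\psi=0$ on $]-\infty,-3N]$. This proves (iii), with a constant independent of $\beta$.

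Let $Q$ be the projection on the coordinates $j\le3\ell_0$. We have $QW(t)=W(t)$ for $t\le\ell_0$, and $QW(t)=0$ for $10\ell_0-1\le t\le10\ell_0$. Since $QG=QGQ$, we also have $\|Q\psi(t)\|\le\|Q\psi(t-1)\|$ for $t\ge\ell_0$. Hence there is $c_1\in\,]0,1]$, depending only on $\Omega$, such that for small $\sigma$

$$\|Q\psi(t)\|\ge c_1\ \text{ on }[-2N,\ell_0],\qquad \|Q\psi(t)\|\le c_1/2\ \text{ on }[10\ell_0,+\infty[. \tag{15}$$

**3.** *The work of $p$ is small.* Put $f_0(t)=-\int_t^{+\infty}\langle p,\dot\psi\rangle$. We claim that

$$|f_0(t)|\le C\sigma,\qquad t\ge-2N. \tag{16}$$

For $t\ge0$ this follows from (14). For $t\le0$, we have $W+P=-\dot U+O(1/\ell)$ in norm. As the last entry of $\dot U$ is zero,

$$\langle\dot U,\dot W\rangle=\langle\dot U,B\dot U\rangle=\|\dot W\|^2/(2K).$$

Hence $\langle P,\dot W\rangle=-\frac12\frac d{dt}\|W\|^2+O(\ell^{-2})$. Now (16) follows from (11) and $\int_{-\infty}^0\ell^{-2}\,dt=\sigma$.

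**4.** *The function $\varphi$.* Define

$$\gamma(t)=(\psi(t),\beta t),\qquad f(t)=\chi\Big(\frac tN+2\Big)f_0(t),\qquad \Pi=\frac{\dot f-\dot f_0}\beta .$$

Then $\dot f=\langle(p,\Pi),\dot\gamma\rangle$, and $f$, $p$, $\Pi$ vanish outside $I_0=[-3N,\ell_0]$. We check the hypotheses of Lemma 4 on $[-4N,10\ell_0]$, for the vector field $(p,\Pi)$. Note that

$$1/\ell\le1/(\sigma N)\le\beta\qquad\text{for }t\le-N. \tag{17}$$

*Hypothesis* (i). For $s<t$, we have $L(s,t)\le(C/\ell(t)+\beta)(t-s)$ and $\|\gamma(t)-\gamma(s)\|\ge\beta(t-s)$. If $s\ge-2N$, combine these with (12) for $\psi$. If $t\le-N$, combine them with (17). In the remaining case, $\beta(t-s)\ge\beta N\ge1$.

*Hypothesis* (ii). The function $\Pi$ vanishes outside $[-3N,-N]$. By (10), (16) and (17), $|\Pi|+|\dot\Pi|\le C/(\beta N)$. Choose $N$ so large that this is at most $\sigma\min\{1,\beta\}$. By (12) for $\psi$ and by (17), $\|\dot\gamma\|\ge\max\{c/\ell,\beta\}$. With (14) and (16), this gives hypothesis (ii) with $\delta=C\sigma$.

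*Hypothesis* (iii). By (15) and $\beta N\ge1$, the set

$$\{(w,\xi):\xi\le-4\beta N\}\ \cup\ \{(w,\xi):\|Qw\|\le c_1/2,\ \xi\ge-1\}$$

is at distance at least $c_1/2$ from $\gamma(I_0)$. It contains $\gamma(t)$ for $t\le-4N$ and for $t\ge10\ell_0$. It also contains the ball of radius $c_1/2$ about the origin.

Lemma 4, applied with $c\le c_1/2$, gives a compactly supported $\varphi$ that vanishes near this set and satisfies $\|\nabla^2\varphi\|\le C\sigma$. Moreover, $\nabla_w\varphi(\gamma(t))=p(t)$ for every real $t$. We take $\sigma$ with $C\sigma\le\varepsilon$. Assertion (ii) of the proposition is then (13).

**5.** *The function $\kappa$.* The compact arc $\psi([0,\frac12])$ does not depend on $N$ or $\beta$. Its distance to the origin, and to every $\psi(t)$ with $t\notin\,]-\frac12,1[$, is at least $c/\ell_0$. This follows from (12) for $-2N\le t\le10\ell_0$, from (15) for the origin and for $t\ge10\ell_0$, and from disjointness of the supports for $t\le-2N$.

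Cover the arc by finitely many open balls of radius $r=c/(4\ell_0)$, with centres $a_i$ on the arc chosen independently of $N$ and $\beta$. Put

$$\kappa(w)=1-\prod_i\chi\big(\|w-a_i\|^2/r^2-1\big).$$

This function satisfies (iv), and its derivatives of order at most two are bounded independently of $\beta$. Taking $r_*=\min\{r,c_1/2\}$ and $C_*$ large enough completes the proof. $\square$

### Proof of Proposition 7

Let $F$ be the step map of the given system and $v^*$ its fixed point. On any Euclidean space, write $\zeta(x)=\chi(2-\|x\|^2)$.

**1.** *Choice of the parameters.* Choose $1<\varrho_0<\varrho_1<\varrho<1+K$, with $\varrho_0$ larger than the spectral radius of $I+A$. Let $C_*$ and $r_*$ be given by Proposition 6 for $K$, $\varrho$ and $\varepsilon=\delta/4$. For an integer $s\ge1$, put

$$a=F^{-s}y,\qquad q=A^{-1}(v^*-F^{-1}a),\qquad\Lambda=\varrho_1^s .$$

By Lemma 2 (iii), $\|a\|+\|q\|=o(\Lambda)$ as $s\to\infty$. For any $\kappa$ satisfying Proposition 6 (i), the function

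$$(v,w)\mapsto\kappa(w/\Lambda)\,\zeta(v/\Lambda)\,\langle q,v\rangle$$

has a Hessian of norm at most $CC_*\|q\|/\Lambda$, where $C$ depends only on $\chi$. Fix $s$ so large that this bound is at most $\delta/4$ and

$$\|a\|<\Lambda,\qquad\Lambda r_*>1/\delta,\qquad\Lambda C_*\varrho^{-s}\le\delta/4 .$$

Put $\beta=\delta/(4(s+8))$. Take $d$, $\psi$, $\varphi$, $\kappa$ from Proposition 6, with $\beta/\Lambda$ in place of $\beta$. Fix $t_0>1$ such that $\psi=0$ on $]-\infty,-t_0]$.

**2.** *The new system.* Let $Y=\mathbb R^d\times\mathbb C$, regarded as a real Euclidean space, with points $\tilde v=(w,z)$ and $z=\xi+i\eta$. Define

$$\tilde\Phi(v,w,z)=\zeta(z/R)\Big[\Lambda^2\varphi(w/\Lambda,\xi/\Lambda)+\kappa(w/\Lambda)\,\zeta(v/\Lambda)\,\langle q,v\rangle\Big].$$

The bracket and its gradient are bounded, and its Hessian has norm at most $\delta/2$. Fix $R>\beta(t_0+s+1)+2$ so large that $\|\nabla^2\tilde\Phi\|\le\delta$. Then (ii) holds. The gradient of $\tilde\Phi$ is bounded and vanishes for $|z|\ge2R$.

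For a large integer $m$, put

$$\Theta=m+\tfrac12,\qquad\omega=\tan(2\pi/\Theta)\le1,\qquad n^*=3m,$$

$$\tilde A(w,z)=(Bw,i\omega z),\qquad\tilde b=(0,\beta).$$

The new system is regular and satisfies (i).

Only $m$ remains to be chosen. From now on, all bounds and limits refer to $m\to\infty$. They are uniform over the starting points allowed in (iii).

**3.** *A model trajectory.* For $\theta\in[0,\frac12]$, $|\eta|\le2$ and integers $n\le s$, put

$$\hat u_n=\big(\hat v_n,\ \Lambda\psi(n+\theta),\ \beta(n+\theta)+i\eta\big),\qquad \hat v_n=\begin{cases}v^*&\text{if }n<0,\\ F^na&\text{if }n\ge0.\end{cases}$$

We claim that this sequence satisfies (4) for the new system with $\omega$ replaced by $0$.

The equation for $z$ is clear. If $n+\theta\le-t_0$, the gradient of the bracket in $(v,w)$ vanishes at $\hat u_n$, by Proposition 6 (i), (ii) and the invertibility of $B$. The equations for $v$ and $w$ then hold trivially.

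Otherwise $\zeta(z/R)=1$ near $\hat u_n$. The equation for $w$ follows from Proposition 6 (ii) and (iv). By (iv) again, $\nabla_v\tilde\Phi(\hat u_n)$ equals $q$ for $n=0$ and vanishes for $n\ne0$. The equation for $v$ at $n=0$ thus reads $v^*=F^{-1}a+Aq$, which is the definition of $q$. For $n\ne0$ it reads $\hat v_n=F\hat v_{n-1}$. This proves the claim.

Since $\hat v_s=y$,

$$\|\hat u_s-(y,0)\|\le\delta/4+\beta(s+1)+|\eta|. \tag{18}$$

**4.** *Motion of the clock.* Let $u_n=(v_n,w_n,z_n)$ be a trajectory as in (iii). Then

$$z_n=(1+i\omega)^{-1}\big(z_{n-1}+\beta-i\omega\nabla_z\tilde\Phi(u_n)\big).$$

Without the last term, the solution would be

$$z_n^\circ=(1+i\omega)^{-n}z_0+\frac{i\beta}\omega\big((1+i\omega)^{-n}-1\big).$$

We have $|re^{i\vartheta}-1|\ge|\vartheta|/\pi$ for $r\ge0$ and $|\vartheta|\le\pi$. Also, $2\pi/\Theta=\arctan\omega\ge\pi\omega/4$. Hence

$$|z_n^\circ|\ge\frac\beta4\operatorname{dist}(n,\Theta\mathbb Z)-1 .$$

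Call $n$ *active* if $\operatorname{dist}(n,\Theta\mathbb Z)\le D$, where $D=8(R+1)/\beta$. The number of active indices in $[0,3m]$ is bounded. At the other indices, $|z_n^\circ|>2R+1$.

Each step increases $|z_n-z_n^\circ|$ by at most $\omega\sup\|\nabla\tilde\Phi\|$. There is no increase at an inactive index where $|z_n-z_n^\circ|\le1$, since $\nabla\tilde\Phi(u_n)=0$ there. For large $m$, induction on $n\le3m$ therefore gives

$$z_n=z_n^\circ+O(\omega),\qquad \nabla\tilde\Phi(u_n)=0\ \text{ for inactive }n. \tag{19}$$

If $n=j\Theta+t$, with $j\in\{1,2\}$ and $t$ bounded, then

$$(1+i\omega)^{-n}=1-\pi j\omega-it\omega+O(\omega^2).$$

Consequently $z_n=z_0+\beta t-i\pi j\beta+O(\omega)$.

Write $z_0=\xi_0+i\eta_0$. Since $\Theta\equiv\frac12\pmod1$, there are $j\in\{1,2\}$ and an integer $n_0$ such that

$$\theta:=n_0-j\Theta+\xi_0/\beta\in[0,\tfrac12].$$

Put $\eta=\eta_0-\pi j\beta$, so that $|\eta|\le2$. For $n$ in any fixed bounded range,

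$$z_{n_0+n}=\beta(n+\theta)+i\eta+O(\omega). \tag{20}$$

We use the model trajectory with these values of $\theta$ and $\eta$.

**5.** *Approach to the model trajectory.* With $G=(I+B)^{-1}$, we have

$$v_n=F\big(v_{n-1}-A\nabla_v\tilde\Phi(u_n)\big),\qquad w_n=G\big(w_{n-1}-B\nabla_w\tilde\Phi(u_n)\big).$$

By Lemma 2 (ii), and because $G$ has spectral radius less than $1$, a run of $k$ inactive steps multiplies the distance from $(v_n,w_n)$ to $(v^*,0)$ by at most $Ce^{-ck}$. Here $C,c>0$ do not depend on $m$. The active steps are bounded in number, $F$ and $G$ are Lipschitz, and $\nabla\tilde\Phi$ is bounded. So $(v_n,w_n)$ is uniformly bounded for $n\le3m$.

Fix an integer $n_1>D+1/\beta+t_0+1$. Since $|n_0-j\Theta|\le1+1/\beta$, for large $m$ all the indices between $n_0-n_1-m/2$ and $n_0-n_1$ are positive and inactive. Hence

$$(v_{n_0-n_1},w_{n_0-n_1})\to(v^*,0).$$

Together with (20), this gives $\|u_{n_0-n_1}-\hat u_{-n_1}\|\to0$.

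**6.** *Conclusion.* By part 3, for $-n_1<n\le s$ the model trajectory satisfies (4) for the new system up to an error $O(\omega)$. The step map of that system is $3$-Lipschitz, and the number $n_1+s$ of steps does not depend on $m$. Therefore

$$\|u_{n_0+s}-\hat u_s\|\to0 .$$

Fix $m$ so large that, for all the starting points allowed in (iii), this distance is at most $\delta/2$ and $n_0+s\le3m$. By (18) and the choice of $\beta$,

$$\|u_{n_0+s}-(y,0)\|\le\frac\delta2+\frac\delta4+\beta(s+1+2\pi)+|\eta_0|\le\delta+\|\tilde v_0\|. \qquad\square$$
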